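\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lref}{\mathcal{L}_{\mathsf{ref}}}
\newcommand{\CRPQ}{\mathsf{CRPQ}}
\newcommand{\CXRPQ}{\mathsf{CXRPQ}}
\newcommand{\vsfCXRPQ}{\mathsf{CXRPQ}^{\mathsf{vsf}}}
\newcommand{\Eval}{\textsc{Bool-Eval}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSpace}{\mathsf{PSpace}}
\newcommand{\ExpSpace}{\mathsf{ExpSpace}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\vx}{\mathsf{x}}
\newcommand{\vy}{\mathsf{y}}
\newcommand{\vz}{\mathsf{z}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\tc}{\mathtt{c}}
\newcommand{\op}[1]{{\langle}_{#1}\,}
\newcommand{\cl}[1]{\,{\rangle}_{#1}}
\newcommand{\walk}[1]{\xrightarrow{\,#1\,}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
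\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Evaluating Conjunctive Regular Path Queries with String Variables by Guessing Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conjunctive xregex path queries ($\CXRPQ$s) are graph patterns whose edges carry regular expressions with shared, acyclically defined string variables. Schmid showed that if no variable occurs under a star, then Boolean evaluation is in $\NL$ in data-complexity and in $\ExpSpace$ in combined-complexity. We give a short, elementary proof that dispenses with his normal form. The algorithm guesses extra edges for the database, labelled by variables, and checks them by walking through the enlarged graph. If no variable occurs under a star, then the number of extra edges needed is bounded in terms of the query alone, which gives $\NL$. In any case this number is polynomial, so the same proof improves $\ExpSpace$ to the optimal $\PSpace$, even for $\CXRPQ$s with variables under stars. We also obtain a short proof of Schmid's upper bounds for variable images of bounded length.
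\end{abstract}

\section{Introduction}

A common way of querying an edge-labelled graph is to draw a pattern, write a regular expression on each of its edges, and ask for nodes of the graph that are joined by paths of the prescribed forms. In these \emph{conjunctive regular path queries} ($\CRPQ$s), the paths are chosen independently once their endpoints are fixed. Several extensions let a query compare the labels of different paths. Barcel\'o, Libkin, Lin and Wood~\cite{BLLW} use regular relations for this purpose. Schmid~\cite{Schmid} uses the backreferences known from regular expression libraries: a subexpression $\vx\{\gamma\}$ stores the word read by $\gamma$ in the string variable $\vx$, and an occurrence of $\vx$ anywhere in the pattern has to read this word again. The resulting queries are the \emph{conjunctive xregex path queries} ($\CXRPQ$s).\footnote{See also the journal version~\cite{SchmidJournal}. Our numbering of results, and our comparison of proofs, refer to the arXiv version of~\cite{Schmid}.}

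Evaluation is $\PSpace$-hard already for one fixed $\CXRPQ$, which repeats a variable under a star. The main positive result of~\cite{Schmid} (Theorem~2 there) concerns the class $\vsfCXRPQ$ of \emph{variable-star free} queries, in which this is forbidden: their Boolean evaluation problem is in $\NL$ in data-complexity and in $\ExpSpace$ in combined-complexity.

\subsection{Goal of this Work}

We want a simple proof of this theorem. The original proof~\cite[Lemmas~3--7]{Schmid} first solves the case in which every definition consists of a classical regular expression or of a single reference, and then reduces to that case by a normal form. It resolves alternations, renames variables apart, and splits each compound definition into definitions of new variables. Splitting one definition can spoil another, so the order of the steps needs an argument of its own, in addition to the proof that each step preserves the semantics. Splitting is also the source of the exponential space bound.

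We never split a definition, and we introduce no new variables. Instead, we regard the variables as additional letters and enlarge the \emph{database}. A \emph{shortcut} is a new edge $(s, \vx, t)$, and it stands for the claim that the word stored in $\vx$ leads from $s$ to $t$. A set of such claims is justified if, for each $\vx$, one word allowed by the definition of $\vx$ connects the endpoints of all $\vx$-shortcuts. The connecting paths may use shortcuts for other variables, which is sound because definitions are acyclic. It then only remains to count the shortcuts.

\subsection{Related Techniques}

The ingredients of this argument are not new. From~\cite[Lemma~7]{Schmid} we keep the idea of resolving alternations nondeterministically. Following several paths with the same label in lockstep is the usual algorithm for the intersection of automata~\cite{Kozen}, and it is used in both~\cite{BLLW} and~\cite{Schmid}. Our lists of rules are essentially the pattern expressions of C\^ampeanu and Yu~\cite{CY}, whose languages are closed under intersection with regular languages~\cite{CS}. Describing a word by the pairs of states that it connects is the classical idea behind transition monoids. The closest relative of our shortcuts comes from straight-line string constraints: to eliminate a \textsf{replaceAll} assignment, Chen, Chen, Hague, Lin and Wu~\cite{CCHLW} guess pairs of automaton states that the replacement word has to connect, and insert them as new transitions. What we add is the observation that this device, together with a count of the edges actually used, replaces the whole normal form construction.

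Polynomial space bounds are known for some neighbouring problems. Freydenberger and Schmid~\cite{FS} decide intersection emptiness for variable-star free regular expressions with backreferences by a reduction to word equations with regular constraints. This relies on the difficult $\PSpace$ algorithm for such equations (see~\cite{DGH}), and it does not provide an $\NL$ bound. Gr\"atz~\cite[Theorem~7]{Graetz} gives a direct $\PSpace$ algorithm, working on tuples of automaton states, for intersecting a pure synchronized regular expression with a classical one. These expressions cannot describe $\{(\ta\tb^m)^n \mid m, n \geq 0\}$ \cite[Proposition~2]{Graetz}, so they do not cover references under a star.

\subsection{Technical Contributions}

We prove that Boolean evaluation is in $\NL$ in data-complexity for $\vsfCXRPQ$, and in $\PSpace$ in combined-complexity for all of $\CXRPQ$ (Theorem~\ref{thm:main}). Apart from the translation of regular expressions into automata, the only result we use is Savitch's theorem.

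Since $\PSpace \subseteq \ExpSpace$, this contains~\cite[Theorem~2]{Schmid}. It also contains the $\PSpace$ upper bound of~\cite[Theorem~5]{Schmid}, which is proved there for variable-star free queries with ``flat'' variables only, and it supplies the upper bound for unrestricted $\CXRPQ$s asked for in~\cite[Section~8]{Schmid}.

The remaining fragment of~\cite{Schmid} bounds the length of the stored words by a constant. Its upper bounds, $\NP$ in combined-complexity and $\NL$ in data-complexity, follow in a few lines from the first of our two lemmas. Over a fixed alphabet, they hold for a logarithmic length bound as well (Theorem~\ref{thm:bounded}).

\section{Preliminaries}\label{sec:prelim}

We use the query language of~\cite{Schmid}. As there, $\Sigma$ is a fixed finite alphabet. By $\X$ we denote the finite set of string variables that occur in the query under consideration; it is disjoint from $\Sigma$. We write $[m] = \{1, \ldots, m\}$, and $\varepsilon$ is the empty word.

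\subsection{Xregex and Ref-Words}

An \emph{xregex} is built from $\varepsilon$, letters of $\Sigma$ and \emph{references} $\vx \in \X$ by concatenation $\gamma\delta$, alternation $\gamma \vee \delta$, iteration $\gamma^+$ and \emph{definitions} $\vx\{\gamma\}$, where $\vx$ does not occur in $\gamma$. We abbreviate $\gamma^+ \vee \varepsilon$ by $\gamma^*$.\footnote{In~\cite{Schmid}, the expression $\varnothing$ is added as a further xregex. A query with such an edge label is false in every database, so we disregard it.} If we read each reference as a letter and each $\vx\{\gamma\}$ as $\op{\vx} \gamma \cl{\vx}$, with two new bracket letters, then an xregex $\alpha$ becomes a classical regular expression. Its language is $\Lref(\alpha)$, the set of \emph{ref-words} of $\alpha$. In particular, if $\alpha$ has no definitions, then $\Lref(\alpha)$ is its ordinary language over $\Sigma \cup \X$.

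\begin{definition}[Conjunctive Xregex]
For a tuple $\bar\alpha = (\alpha_1, \ldots, \alpha_m)$ of xregex, let $\vy \prec \vx$ mean that some definition of $\vx$ in $\bar\alpha$ has a reference or a definition of $\vy$ inside it. The tuple is a \emph{conjunctive xregex} if it is
\begin{itemize}
\item \emph{acyclic}: the relation $\prec$ has no cycle, and
\item \emph{sequential}: no bracket occurs twice in a word of $\Lref(\alpha_1 \cdots \alpha_m)$.
\end{itemize}
\end{definition}

A variable may have several definitions, in different branches of an alternation. However, \emph{no definition lies under a $+$}, since repeating an iteration that passes through it would violate sequentiality.

\subsection{Matches}

We extend every mapping $\psi : \X \to \Sigma^*$ to the morphism on ref-words that fixes the letters of $\Sigma$ and erases the brackets. The \emph{variable mapping} of a ref-word $v$ is the mapping $\psi$ that satisfies, for every $\vx \in \X$,
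\begin{equation}\label{eq:image}
\psi(\vx) =
\begin{cases}
\psi(v_{\vx}) & \text{if $v$ has a factor $\op{\vx} v_{\vx} \cl{\vx}$,}\\
\varepsilon & \text{if $v$ has no such factor.}
\end{cases}
\end{equation}
By induction along $\prec$, there is exactly one such $\psi$. The dereferencing procedure of~\cite[Definition~2]{Schmid} solves these equations by successive substitution and returns $\psi(v)$. We call $\psi(\vx)$ the \emph{image} of $\vx$.

To share variables between components, \cite[Section~3.1]{Schmid} puts in front of each $\alpha_i$ a dummy definition $\vx\{\Sigma^*\}$ for every variable that $\alpha_i$ does not define. A match is obtained by choosing ref-words of the extended components with a common variable mapping, dereferencing them, and dropping the dummy parts. A dummy definition can be made to satisfy~\eqref{eq:image} for any value of $\psi(\vx)$, so this amounts to the following.

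\begin{definition}[Match]\label{def:match}
A tuple $\bar w = (w_1, \ldots, w_m)$ is a \emph{match} for $\bar\alpha$ with variable mapping $\psi$ if, for every $i \in [m]$, there is a $v_i \in \Lref(\alpha_i)$ such that $w_i = \psi(v_i)$, and~\eqref{eq:image} holds for $v = v_i$ and all $\vx$ that have a definition in $\alpha_i$.
\end{definition}

Note that the image of a variable without any definition in $\bar\alpha$ is arbitrary.

\subsection{Graph-Databases and Queries}

A \emph{graph-database} is a finite graph $\D = (V, E)$ with $E \subseteq V \times \Sigma \times V$. In any edge-labelled graph, $s \walk{w} t$ means that some path from $s$ to $t$ has label $w$. Paths may repeat nodes and edges, and they may be empty.

A Boolean $\CXRPQ$ $q$ is a list of edges $(y_i, \alpha_i, z_i)$, $i \in [m]$, where the $y_i$ and $z_i$ are node variables, not necessarily distinct, and $\bar\alpha = (\alpha_1, \ldots, \alpha_m)$ is a conjunctive xregex. We write $\D \models q$ if there are a mapping $h$ from the node variables to $V$ and a match $\bar w$ for $\bar\alpha$ such that
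\begin{equation}\label{eq:paths}
h(y_i) \walk{w_i} h(z_i) \text{ in $\D$, for every $i \in [m]$.}
\end{equation}
The query is \emph{variable-star free} if no reference lies under a $+$, and $\vsfCXRPQ$ is the class of these queries. For a class $Q$, the problem $Q$-\Eval{} asks whether $\D \models q$ for a Boolean $q \in Q$. In \emph{combined-complexity} the input consists of $q$ and $\D$, and in \emph{data-complexity} $q$ is fixed.

\section{Evaluating $\CXRPQ$ and $\vsfCXRPQ$}\label{sec:main}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
$\vsfCXRPQ$-\Eval{} is in $\NL$ in data-complexity. Moreover, $\CXRPQ$-\Eval{}, and hence $\vsfCXRPQ$-\Eval{}, is in $\PSpace$ in combined-complexity.
\end{theorem}

In Subsection~\ref{sec:rules} we guess which definitions are used and list them separately. Subsection~\ref{sec:shortcuts} contains the main argument, and Subsection~\ref{sec:proof} states the algorithm. Throughout, $q$, $\bar\alpha$ and $\D = (V, E)$ are as above, and $\ell = |q|$.

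\subsection{Listing the Definitions}\label{sec:rules}

Let us begin with an example.

\begin{example}\label{ex:rules}
Let $\alpha_1 = \vy\{\vx\{\ta^+\} \tb \vx\} \vee \vz\{\tc^+\}$ and $\alpha_2 = (\vy \vee \tc) \vz \vy$. The matches that use the left branch of $\alpha_1$ are described by the expressions $\beta_1 = \vy$ and $\beta_2 = (\vy \vee \tc) \vz \vy$, together with one rule for each variable:
\[
\rho_{\vx} = \ta^+, \qquad \rho_{\vy} = \vx \tb \vx, \qquad \rho_{\vz} = \varepsilon.
\]
\end{example}

In general, a \emph{rule system} of $\bar\alpha$ is any list $\R$ of expressions $\beta_i$, $i \in [m]$, and $\rho_{\vx}$, $\vx \in \X$, produced by the following nondeterministic polynomial-time procedure.
\begin{enumerate}
\item While some alternation contains a definition, replace this alternation by one of its two operands.
\item While there is a definition, take an innermost one $\vx\{\gamma\}$, set $\rho_{\vx} = \gamma$, and replace the definition by $\vx$. Let $\beta_i$ be what remains of $\alpha_i$.
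\item For each $\vx$ that has no rule yet, set $\rho_{\vx} = \varepsilon$ if $\vx$ has a definition in the original $\bar\alpha$, and $\rho_{\vx} = \Sigma^*$ otherwise.
\end{enumerate}
The results are classical regular expressions over $\Sigma \cup \X$, and $\rho_{\vx}$ contains only variables $\vy \prec \vx$. Together they have at most $\ell$ occurrences of variables, each in the place of a reference or a definition of $\bar\alpha$. So if $q$ is variable-star free, none of these occurrences lies under a $+$.

A pair $(\bar w, \psi)$ is a \emph{solution} of $\R$ if there are words $u_i \in \Lref(\beta_i)$ and $u_{\vx} \in \Lref(\rho_{\vx})$ with
\begin{equation}\label{eq:solution}
w_i = \psi(u_i) \text{ for all $i \in [m]$}, \qquad \psi(\vx) = \psi(u_{\vx}) \text{ for all $\vx \in \X$}.
\end{equation}

\begin{lemma}\label{lem:rules}
A tuple $\bar w$ is a match for $\bar\alpha$ with variable mapping $\psi$ if and only if $(\bar w, \psi)$ is a solution of some rule system of $\bar\alpha$.
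\end{lemma}

\begin{proof}
The alternations resolved in Step~1 contain definitions, so they do not lie under a $+$. All other operations distribute over union. Hence $\prod_i \Lref(\alpha_i)$ is the union of the Cartesian products $\prod_i \Lref(\alpha'_i)$ over the outcomes $\bar\alpha'$ of Step~1.

Fix an outcome $\bar\alpha'$, and let $\X'$ be the set of variables defined in it. Only concatenations and definitions lie above a definition in $\alpha'_i$, so every ref-word of $\alpha'_i$ passes through that definition exactly once. By sequentiality, each $\vx \in \X'$ therefore has just one definition, and it receives just one rule. It also follows that the tuples $(v_1, \ldots, v_m)$ of ref-words of $\bar\alpha'$ are exactly those obtained by choosing words $u_i \in \Lref(\beta_i)$ and $u_{\vx} \in \Lref(\rho_{\vx})$, $\vx \in \X'$, and undoing Step~2: the one occurrence of $\vx$ that took the place of its definition is replaced by $\op{\vx} u_{\vx} \cl{\vx}$.

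Let $\op{\vx} v_{\vx} \cl{\vx}$ be the resulting factor for $\vx \in \X'$. The word $v_{\vx}$ arises from $u_{\vx}$, and $v_i$ from $u_i$, by replacing some letters $\vy$ by $\op{\vy} v_{\vy} \cl{\vy}$. If $\psi(\vy) = \psi(v_{\vy})$, such a replacement does not change the value under $\psi$. By induction along $\prec$, the equations $\psi(\vx) = \psi(v_{\vx})$ thus hold for all $\vx \in \X'$ if and only if the equations $\psi(\vx) = \psi(u_{\vx})$ do, and in this case $\psi(v_i) = \psi(u_i)$. For $\vx \notin \X'$, Definition~\ref{def:match} demands $\psi(\vx) = \varepsilon$ if $\vx$ has a definition in $\bar\alpha$, and nothing otherwise. This is what the rules of Step~3 express.
\end{proof}

\subsection{Shortcuts}\label{sec:shortcuts}

A \emph{shortcut} is a triple $(s, \vx, t) \in V \times \X \times V$. For a set $S$ of shortcuts, $\D + S$ is the graph $(V, E \cup S)$ with labels from $\Sigma \cup \X$.

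In Example~\ref{ex:rules}, paths for $\beta_1$ and $\beta_2$ use at most three $\vy$-shortcuts. Each of them has to be justified by a path labelled $\vx \tb \vx$, which calls for at most six $\vx$-shortcuts. These are in turn justified by paths in $\D$ that all carry the same word from $\ta^+$. The numbers three and six do not depend on $\D$.

\begin{definition}[Certificate]
Let $\R$ be a rule system of $\bar\alpha$, and let $h$ map the node variables to $V$. A set $S$ of shortcuts is a \emph{certificate} for $\R$ and $h$ if
\begin{enumerate}
\item[(C1)] for every $i \in [m]$, there is a $u_i \in \Lref(\beta_i)$ with $h(y_i) \walk{u_i} h(z_i)$ in $\D + S$;
\item[(C2)] for every $\vx \in \X$, there is a single word $u_{\vx} \in \Lref(\rho_{\vx})$ such that $s \walk{u_{\vx}} t$ in $\D + S$ for all $(s, \vx, t) \in S$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:shortcuts}
The system $\R$ has a solution $(\bar w, \psi)$ satisfying~\eqref{eq:paths} if and only if there is a certificate for $\R$ and $h$. If $q$ is variable-star free, the certificate can be chosen with at most $\ell^{\ell+1}$ shortcuts.
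\end{lemma}

\begin{proof}
Let $S$ be a certificate, with words $u_i$ and $u_{\vx}$. Define $\psi(\vx) = \psi(u_{\vx})$ by recursion along $\prec$, and let $w_i = \psi(u_i)$. This is a solution. We show by induction along $\prec$ that $s \walk{\psi(\vx)} t$ in $\D$ for every $(s, \vx, t) \in S$. The path given by~(C2) consists of edges of $\D$ and of shortcuts with labels $\vy \prec \vx$. Replacing each of these shortcuts by a path of $\D$ labelled $\psi(\vy)$, we get a path labelled $\psi(u_{\vx}) = \psi(\vx)$, as claimed. The same replacement in the paths of~(C1) yields~\eqref{eq:paths}.

Conversely, let $(\bar w, \psi)$ be a solution satisfying~\eqref{eq:paths}, with words $u_i$ and $u_{\vx}$ as in~\eqref{eq:solution}, and let
\[
T = \{(s, \vx, t) \mid s \walk{\psi(\vx)} t \text{ in } \D\}.
\]
For $u \in (\Sigma \cup \X)^*$, a path of $\D$ labelled $\psi(u)$ can be cut into one piece for each letter of $u$, and so it gives a path of $\D + T$ labelled $u$ with the same endpoints. Applied to the words $u_i$ and $u_{\vx}$, this shows that $T$ is a certificate.

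Finally, we discard the shortcuts that are not needed. Fix one path as in~(C1) for each $i \in [m]$, and one path as in~(C2) for each member of $T$. Let $S_1$ be the set of shortcuts on the former $m$ paths, and let $S_{r+1}$ be the set of shortcuts on the paths fixed for the members of $S_r$. Then $S = \bigcup_r S_r$ is a certificate, with the same words and paths. Each step descends along $\prec$, so $S_r = \emptyset$ for $r > |\X|$, and $|\X| \leq \ell$. If $q$ is variable-star free, then $u_1 \cdots u_m$ and each $u_{\vx}$ contain at most $\ell$ occurrences of variables. Hence $|S_r| \leq \ell^r$ and $|S| \leq \ell^{\ell+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
For a bound $b$, consider the algorithm that guesses a rule system $\R$, a mapping $h$ and a set $S$ of at most $b$ shortcuts, and then verifies (C1) and (C2).

The verification consists of $m + |\X|$ independent tests, which we run one after the other. Each of them is given a regular expression $\gamma$ and pairs of nodes $(s_1, t_1), \ldots, (s_r, t_r)$ with $0 \leq r \leq \max\{1, b\}$, and asks for a word $u \in \Lref(\gamma)$ with $s_j \walk{u} t_j$ in $\D + S$ for all $j$. We put a pebble on each $s_j$, start a nondeterministic finite automaton for $\gamma$, and guess $u$ letter by letter without storing it. For each letter, the automaton takes a transition and each pebble moves along an edge with this label. The test succeeds when the automaton is in a final state and the $j$-th pebble is on $t_j$ for all $j$.

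The algorithm stores $\R$, one automaton, and $O(\ell + b)$ nodes and letters. So it runs in nondeterministic space
\[
\poly(\ell) + O\big((\ell + b) \log(\ell + |\D|)\big).
\]
By Lemmas~\ref{lem:rules} and~\ref{lem:shortcuts}, it decides whether $\D \models q$ in each of the following cases.
\begin{itemize}
\item The query is variable-star free and $b = \ell^{\ell+1}$. For fixed $q$, the space is $O(\log |\D|)$, which gives $\NL$.
\item The query is arbitrary and $b = |\X|\,|V|^2$, the number of all shortcuts. The space is polynomial in $\ell + |\D|$, and nondeterministic polynomial space equals $\PSpace$~\cite{Savitch}. \qedhere
\end{itemize}
\end{proof}

The bounds are tight. By~\cite[Theorems~1 and~3]{Schmid}, evaluation is $\PSpace$-hard for a fixed $\CXRPQ$, it is $\NL$-hard for a fixed query from $\vsfCXRPQ$, and $\vsfCXRPQ$-\Eval{} is $\PSpace$-hard in combined-complexity. We use these results only for the next statement.

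\begin{corollary}
In combined-complexity, $\CXRPQ$-\Eval{} and $\vsfCXRPQ$-\Eval{} are $\PSpace$-complete. In data-complexity, the former is $\PSpace$-complete and the latter is $\NL$-complete.
\end{corollary}

It is instructive to look at $\vx_1\{\ta\}\, \vx_2\{\vx_1 \vx_1\} \cdots \vx_n\{\vx_{n-1} \vx_{n-1}\}$, the example on which the normal form construction becomes exponential~\cite[Section~5.3]{Schmid}. A matching path does traverse the image of $\vx_1$ exponentially often. But all traversals with the same endpoints are served by one shortcut, and there are only $|V|^2$ pairs of endpoints.

\section{$\CXRPQ$ with Short Variable Images}\label{sec:bounded}

In~\cite[Section~6]{Schmid}, arbitrary $\CXRPQ$s are evaluated with an \emph{image bound} $k$, which means that only matches with $|\psi(\vx)| \leq k$ for all $\vx \in \X$ are admitted. Here we can afford to guess $\psi$ itself, and Lemma~\ref{lem:rules} is all we need.

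\begin{theorem}\label{thm:bounded}
Over the fixed alphabet $\Sigma$, let the image bound $k$ be a constant or $\log |\D|$. Then Boolean evaluation of $\CXRPQ$s is in $\NP$ in combined-complexity and in $\NL$ in data-complexity.
\end{theorem}

\begin{proof}
Guess $\R$, $h$ and a mapping $\psi$ that respects the bound. As $\Sigma$ is fixed, $\psi$ takes $O(\ell (k+1))$ bits. By Lemma~\ref{lem:rules}, it remains to check that each $\psi(\vx)$ is in $\psi(\Lref(\rho_{\vx}))$, and that each $h(y_i)$ is joined to $h(z_i)$ by a path with a label in $\psi(\Lref(\beta_i))$. Both checks ask for a path with given endpoints and a label in some $\psi(\Lref(\gamma))$, either in the path graph that spells $\psi(\vx)$ or in $\D$.

An automaton for $\psi(\Lref(\gamma))$ arises from one for $\gamma$ by replacing each $\vy$-transition by a path that spells $\psi(\vy)$, or by an $\varepsilon$-transition if this word is empty. Each check is then a reachability question in the product of this automaton with the graph. The product has polynomial size, which gives $\NP$. For fixed $q$, the guesses and the automaton's current state fit into $O(\log |\D|)$ bits, and the edges of the product can be read off from $\D$, $\R$ and $\psi$ when they are needed. This gives $\NL$.
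\end{proof}

For constant $k$, this is~\cite[Theorem~6]{Schmid}. For $k = \log |\D|$, it improves the nondeterministic space bound $O(\log^2 |\D|)$ of~\cite[Corollary~1]{Schmid}.

\section{Conclusions and Open Problems}

One algorithm accounts for the $\NL$ data-complexity of variable-star free queries and for the $\PSpace$ combined-complexity of all $\CXRPQ$s. Variable-star freeness enters only in the count at the end of Lemma~\ref{lem:shortcuts}. The bounds carry over to checking whether a given tuple is an answer to a non-Boolean query, since this merely prescribes some values of $h$.

The normal form of~\cite{Schmid} has a second use, which we have not addressed: it translates variable-star free queries into unions of $\CRPQ$s with equality relations on paths. Our algorithm avoids this translation, and so it leaves untouched the question from~\cite{Schmid} of how large such unions have to be.

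\end{document}
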